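# WHY IS THE PARENT-READ AVERAGE OF MONTE CARLO CFR EXACT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual regret minimization outputs a reach-weighted average of its strategies, which a Monte Carlo solver must maintain while touching only the information sets it samples. The parent-read rule does so exactly. The known proofs go back to a set's earlier visits, split the sum over iterations there, and show that the rule adds the weight that was missed. We give a proof that never computes this weight. The error of a stored sum is always a multiple of the set's current strategy. The rule makes the entries of the error add up to zero, so the multiple is zero. This one argument covers visits, the final read-out, unvisited sets and weighted iterations. It also shows that the extra number stored at each set is unnecessary.

## 1 INTRODUCTION

Counterfactual regret minimization (CFR) approximates an equilibrium of a two-player zero-sum game by averaging the strategies it plays (Zinkevich et al., 2007). Each iteration contributes to that average at every information set that the player's own actions can reach. Monte Carlo CFR visits only a few sets per iteration (Lanctot et al., 2009), so the sums it stores elsewhere fall behind.

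The parent-read rule lets a set catch up by consulting the sum kept at the player's preceding decision. The main result of Anonymous (2026), announced in its abstract and stated as its Proposition 1, is that this rule returns the exact average at the cost of a sampled update. Kozuno et al. (2021, Appendix C) had derived the same update for a mirror-descent learner. Both arguments work out what a set has missed between visits and match it to what the rule adds.

That calculation can be avoided. Suppose a set with two actions holds the sums $(3,1)$, which were once correct, and has played $(1/4,3/4)$ ever since. Whatever has happened above it, the correct sums lie on the line through $(3,1)$ with direction $(1/4,3/4)$. They must also add up to the correct sum at the parent, say $6$. Only one point of the line does, namely $(3.5,2.5)$. The rule moves along this line until it reaches this total, so it lands on that point.

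We make two contributions. (1) We turn the observation into a proof by one invariant, with no visit times, no decomposition into windows and no separate treatment of the end of the run (Theorem 1). It gives the proposition in full, including its cost bounds and its extension to weighted iterations (Corollary 1). (2) We remove the number that both earlier versions of the rule store at each set (Remark 1).

## 2 BACKGROUND

**Games and sequences.** Fix one player in a finite extensive-form game with perfect recall. A strategy $\sigma$ gives each of the player's information sets $I$ a probability vector $\sigma_I$ over its actions $A(I)$. By perfect recall, the player's last decision before $I$ is the same pair $(I',a')$ on all histories of $I$. We write $p(I)=(I',a')$ and call $I'$ the parent set. If the player has not moved before $I$, we put $p(I)=\emptyset$. The sequence form of $\sigma$ (von Stengel, 1996) is defined by

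$$x_\sigma(\emptyset)=1,\qquad x_\sigma(I,a)=x_\sigma(p(I))\,\sigma_I(a). \tag{1}$$

The number $x_\sigma(p(I))$ is the player's own reach of $I$. For a vector $v$ indexed like $x_\sigma$, we call $v_I=(v(I,a))_{a\in A(I)}$ its row at $I$, and we write $\operatorname{sum}(v_I)$ for the total of that row.

**The exact average.** Let $\sigma^t$ be the player's strategy before its update in iteration $t$, and let $\alpha_t$ be the weight of that iteration. Plain CFR has $\alpha_t=1$. The exact sums are

$$S^T=\sum_{t=1}^T\alpha_t\,x_{\sigma^t}.$$

The exact average normalizes each row of $S^T$ and is uniform where the row is zero. As in the earlier proofs, arithmetic is taken to be exact.

## 3 AVERAGING ONE STEP AT A TIME

**The rule.** Besides its current strategy $\sigma$, the solver holds a clock $s(\emptyset)$ and, for each $I$, a row $s_I$ and a number $w_I$. For the analysis we also track a vector $S$, which the solver does not store. All of $s$, $w$ and $S$ start at zero. A run is a finite sequence of steps of three kinds.

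- A *tick* of weight $\alpha$ adds $\alpha$ to $s(\emptyset)$ and $\alpha x_\sigma$ to $S$.
- An *update* at $I$ replaces $\sigma_I$ by any probability vector.
- A *write* at $I$ applies the parent-read rule:

$$s_I\leftarrow s_I+\big(s(p(I))-w_I\big)\,\sigma_I,\qquad\text{then}\qquad w_I\leftarrow s(p(I)). \tag{2}$$

An iteration of Monte Carlo CFR ticks, writes at each visit of the player's traversal, and then updates the visited sets. A read-out copies the state and writes once at every set of the copy, parents first. This is Algorithm 1 of Anonymous (2026), where the read-out is called adding the tails.

**The order of the steps.** Call a set *fresh* if it has been written and no tick has occurred since. We need two conditions.

- **(A)** A set is written only when its parent set, if it has one, is fresh.
- **(B)** A set is updated only when it is fresh.

### 3.1 The direction and the total of a row force it to be exact

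**Theorem 1** (fresh rows are exact)**.** *In any run satisfying (A) and (B), $s_I=S_I$ whenever $I$ is fresh.*

The reason is that ticks and writes change the error $S_I-s_I$ only along $\sigma_I$. A write below an exact parent gives the error total zero, and the only multiple of a probability vector with total zero is the zero vector. The strategy changes only while the error is zero. Appendix A gives the full proof.

**Corollary 1** (Proposition 1 of Anonymous, 2026, with iteration weights)**.** *Suppose that in each iteration the player's traversal writes at every visit, each parent set before its children, and that the strategy then changes only at visited sets. A read-out after any iteration $T$ returns $S_I^T$ at every $I$. A visit takes $O(|A(I)|)$ operations and one read of the parent's sum. A read-out takes $O(\sum_I|A(I)|)$ operations on a copy. Between read-outs each set keeps one extra number and one parent pointer.*

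The corollary holds on every run, whatever the sampling scheme and the regret minimizer. Sets that are never visited, are visited twice in an iteration or have zero reach need no special case. The weight $\alpha_t$ may depend on the run before iteration $t$.

### 3.2 The rule needs no record of the previous visit

**Remark 1** (the stored number is redundant)**.** The proof shows that $w_I=\operatorname{sum}(s_I)$ at all times. Hence (2) can be replaced by

$$s_I\leftarrow s_I+\big(s(p(I))-\operatorname{sum}(s_I)\big)\,\sigma_I,$$

which produces the same rows in $O(|A(I)|)$ operations and stores no $w_I$. In this form the rule adds the current strategy to a row until its total matches the parent's entry.

**Remark 2** (extra writes are harmless)**.** Writes along any path from the root satisfy (A), and a write never makes a set lose its freshness. The rule therefore stays exact if it writes on the opponent's traversal as well as the player's own. Writing only on the opponent's traversal can violate (B), and Anonymous (2026) observes that this variant is inexact.

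## 4 WHAT THE EARLIER PROOFS COMPUTE

Anonymous (2026) lists the visits of a set, shows that its strategy is constant on each window between them, and regroups the exact sum into windows and a tail. It identifies each window's weight with a difference of two values of the parent's sum. An induction on depth shows that the rule adds those weights, and a further calculation handles the tail.

The derivation of Kozuno et al. (2021) is the shortest earlier one we know. It treats one window at a time. It introduces the time of the last visit, splits the sum there, factors out the unchanged policy, and expresses the remaining weight through the parent's sums at two times.

Table 1: What each argument uses.

| | Anonymous (2026) | Kozuno et al. (2021) | Theorem 1 |
|---|---|---|---|
| Visit times of a set | all | the last | none |
| Splitting of the sum over iterations | at every visit | at the last visit | none |
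| Formula for the missed weight | needed | needed | not needed |
| Values of the parent's exact sum | at every visit and at the end | now and at the last visit | now |

All three arguments are elementary, and all use that reach factors through the parent and that unvisited sets keep their strategies. The earlier two verify the *amount* that a write adds, which depends on the past of the run. Ours uses only the *direction* of the addition and the *total* it leaves, both of which can be read from the present state.

The formula for the missed weight is a consequence. If consecutive writes at $I$ fall in iterations $u\le t$, then (A) and Theorem 1 make both reads exact. The second write therefore uses the coefficient $S^t(p(I))-S^u(p(I))$, which is the weighted own reach of $I$ accumulated over iterations $u+1,\dots,t$.

## 5 RELATED WORK

**Exact averages under sampling.** The rule and its exactness are due to the two papers compared above. The earliest statement we know is that of Kozuno et al. (2021), for episodic games with perfect recall. Lanctot et al. (2009, supplement) and Lanctot (2013) instead pass pending weight down from a parent. Farina & Sandholm (2021) initialize a newly discovered set from its parent's cumulative sum, but then update all discovered sets in every iteration. Anonymous (2026) also analyzes and measures the inexact optimistic and stochastic rules, which we do not revisit.

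**Deferred updates and invariants.** Postponing work on a coordinate until it is touched is a familiar device in the averaged perceptron and in sparse stochastic gradient methods; see, for example, Pan et al. (2016, Appendix A.1). The equality between a row's total and its parent's entry is the flow constraint of the sequence form (Koller et al., 1996; von Stengel, 1996). Checking an assertion across each step of a program is the method of Floyd (1967). Our contribution is the observation that the flow constraint and the direction of the error together replace the calculation of the weights.

## 6 CONCLUSION

After a write, the stored row and the exact row differ by a multiple of a probability vector and have the same total, so they are equal. This proves that the parent-read rule is exact under any schedule that writes parents before children and writes a set before changing its strategy. The rule also works without its stored number. We have not compared the two versions in floating-point arithmetic.

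## A PROOFS

The proofs use only the definitions of Sections 2 and 3.

**Restatement** (Theorem 1, fresh rows are exact)**.** *In any run satisfying (A) and (B), $s_I=S_I$ whenever $I$ is fresh.*

*Proof.* Throughout the run,

$$\operatorname{sum}(S_I)=S(p(I)),\qquad \operatorname{sum}(s_I)=w_I. \tag{3}$$

The first equation is linear in $S$ and holds for every $x_\sigma$ by (1). In the second, both sides start at zero and a write changes them by the same amount.

We show by induction on the steps that, for every $I$,

$$S_I-s_I\ \text{ is a scalar multiple of }\sigma_I,\text{ and is zero if }I\text{ is fresh.}$$

This holds at the start, when $S=s=0$.

*A tick* adds a multiple of $\sigma_I$ to each $S_I$, by (1), and leaves no set fresh.

*An update* at $I$ occurs only when $S_I-s_I=0$, by (B), and zero is a multiple of the new strategy too.

*A write* at $I$ adds a multiple of $\sigma_I$ to $s_I$ and changes no other row. Afterwards, therefore, $S_I-s_I=\lambda\sigma_I$ for some $\lambda$, and $w_I=s(p(I))$. Summing the entries and using (3) gives

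$$\lambda=S(p(I))-s(p(I))=0.$$

The last equality holds because the parent set is fresh by (A), or, if $p(I)=\emptyset$, because each tick adds the same amount to $S(\emptyset)$ and $s(\emptyset)$. □

**Restatement** (Corollary 1)**.** *Suppose that in each iteration the player's traversal writes at every visit, each parent set before its children, and that the strategy then changes only at visited sets. A read-out after any iteration $T$ returns $S_I^T$ at every $I$. A visit takes $O(|A(I)|)$ operations and one read of the parent's sum. A read-out takes $O(\sum_I|A(I)|)$ operations on a copy. Between read-outs each set keeps one extra number and one parent pointer.*

*Proof.* The two hypotheses give (A) and (B), and the parents-first writes of a read-out also satisfy (A). Apply Theorem 1 to the $T$ iterations followed by the read-out. At its end every set is fresh and $S=S^T$, so $s_I=S_I^T$ for all $I$. Read-outs act on copies and do not affect training.

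The cost of a visit and the extra state can be read from (2). A read-out copies and writes each row once. To order these writes, climb the parent pointers from any set not yet written in this pass, stop at a written set or at $\emptyset$, and write on the way back. Each pointer is followed once, so the total cost is $O(\sum_I|A(I)|)$. □
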